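\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cleveref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Spurious shells in nonlinear spectral core-periphery detection on noise multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method for core-periphery detection in multiplex networks maximises a smoothed maximum kernel with exponent $\alpha$ over node coreness vectors of unit $p$-norm. It is reported to work best when $p$ is much smaller than $\alpha$.
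We ask which coreness values it assigns when there is no core, for instance when each of a fixed number of layers is an Erd\H{o}s--R\'enyi graph of diverging average degree.
We show that the rescaled entries of a global maximiser have a limit distribution that depends only on $\alpha$ and $p$, and that it is a point mass if and only if $p\geq 1/(2-2^{1-1/\alpha})$.
Below this threshold, statistically identical nodes separate in the limit into infinitely many discrete shells, each holding a positive fraction of the nodes.
For $p\leq(\alpha+1)/2$, which covers the recommended values $\alpha=10$ and $p=2$, the number of shells with coreness at least $s$ is asymptotic to $\alpha(2\alpha+1-2p)(2\pi)^{-2}\log^2(1/s)$ as $s\to0$.
For $p<(\alpha+1)/2$, every limit of local maximisers has infinitely many shells as well, even in block models with a planted core and comparable edge probabilities.
\end{abstract}

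\section{Introduction}\label{sec:introduction}

In many networked systems, a small group of members takes part in most of the interactions.
Core-periphery detection looks for this group.
Its standard template, due to Borgatti and Everett, is an adjacency matrix whose non-zero entries fill an L-shape \cite{borgatti}.
When interactions of several types are recorded in the layers of a multiplex network, one must also decide how much each layer should count \cite{battiston}.

Tudisco and Higham relaxed the single-layer problem to a nonlinear eigenvalue problem by means of the kernel
\begin{equation*}
\kappa(s,t)=(s^\alpha+t^\alpha)^{1/\alpha},\qquad \alpha>1,
\end{equation*}
which approximates $\max\{s,t\}$ \cite{TH}.
Bergermann, Stoll and Tudisco extended this approach to multiplex networks \cite{BST}.
For layers with adjacency matrices $\bm A^{(1)},\dots,\bm A^{(L)}$, they maximise
\begin{equation}\label{eq:objective}
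f_\alpha(\bm x,\bm c)=\sum_{k=1}^L\bm c_k\sum_{i,j=1}^n\bm A^{(k)}_{ij}\kappa(\bm x_i,\bm x_j)
\end{equation}
over node coreness vectors $\bm x$ of unit $p$-norm and layer weights $\bm c$ of unit $q$-norm.
The uniqueness results of both papers need $p>\alpha$ at the least.
The best partitions in \cite{BST}, however, come from $\alpha=10$ and $p=q=2$, and this choice also copes best with an added layer of random edges.

This raises the question of what the method sees in the random edges themselves.
Its answer is the baseline against which the coreness values of a real network have to be read.
The closest earlier work that we know of is one experiment with $50$ nodes in \cite[Appendix A]{BT}, where a multilayer version of the method, applied to pure noise, returns a core with a low quality score.
For other objectives, it is known that random fluctuations can imitate communities \cite{guimera} and that heterogeneous degrees can account for a core \cite{kojaku}.
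The effect described below has neither cause, since it already occurs on complete graphs.

In this work, we characterise the distribution of coreness values on noise multiplex networks with a fixed number of layers and diverging degrees.
One might expect all nodes to receive asymptotically the same score.
For global maximisers, we prove that this happens exactly when $p$ is at least
\begin{equation}\label{eq:pc}
p_c(\alpha)=\frac{1}{2-2^{1-1/\alpha}},
\end{equation}
a number strictly between $(\alpha+1)/2$ and $\alpha$.
For smaller $p$, the limit distribution consists of infinitely many atoms that accumulate at zero. We call them shells.
Our main result gives the exact asymptotics of the shell levels for $p\leq(\alpha+1)/2$.
We also show that for $p<(\alpha+1)/2$, infinitely many shells arise from all local maximisers, even in block models with a planted core and comparable edge probabilities.

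Several of our tools come from other areas.
Deducing the discreteness of an optimal measure from the analyticity of its potential goes back at least to Smith \cite{smith}.
Discrete optimisers of interaction energies are studied in \cite{CFP}, and the use of convexity to certify optimality is standard, cf.\ \cite{frank}.
The level of the $r$-th shell turns out to behave like $e^{-C\sqrt r}$.
Square-root laws of this kind are familiar from the rational approximation of $|x|$ and of fractional powers \cite{newman,stahl}, where the density of poles varies linearly on a logarithmic scale \cite{TNW}.
We borrow the potential-theoretic counting of zeros from that theory.
There, the number of poles is prescribed.
Here, nothing restricts the number of shells, and most of our effort goes into finding the constant that the optimisation selects.

\Cref{sec:problem} fixes the network model and the limit problem.
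\Cref{sec:global} gives the limit distribution and the threshold, \Cref{sec:counting} counts the shells, and \Cref{sec:local} treats local maximisers.
We discuss the parameter values used in practice in \Cref{sec:parameters}.
The proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

We fix $\alpha,p,q>1$ and the number $L$ of layers, and we write $p^\ast$ and $q^\ast$ for the H\"older conjugates.
The matrices $\bm A^{(k)}\in\{0,1\}^{n\times n}$ are symmetric with zero diagonal.
We study the problem
\begin{equation}\label{eq:problem}
\max\left\{f_\alpha(\bm x,\bm c)\colon \bm x\in\R^n_{\geq0},\ \bm c\in\R^L_{\geq0},\ \|\bm x\|_p=\|\bm c\|_q=1\right\}.
\end{equation}
Unlike \cite{BST}, we allow zero entries.
This leaves the supremum unchanged and is necessary for small $p$, cf.\ \Cref{rem:zero}.
We describe a feasible $\bm x$ by its \emph{coreness law}
\begin{equation*}
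\mu_{\bm x}=\frac1n\sum_{i=1}^n\delta_{\bm\xi_i},\qquad \bm\xi=n^{1/p}\bm x .
\end{equation*}
The scaling gives $\mu_{\bm x}$ unit $p$-th moment, and the constant vector has the law $\delta_1$.

All limits refer to a sequence of networks with $n\to\infty$.
Suppose that the nodes are partitioned into a fixed number of blocks.
Let $\bm P^{(k)}\in\R^{n\times n}$ be symmetric and constant on each pair of blocks, with positive values that do not depend on $n$.
We say that the sequence \emph{follows a block model} if there are densities $\rho_k=\rho_k(n)>0$ such that each of the matrices $\bm B=\bm A^{(k)}/\rho_k-\bm P^{(k)}$ satisfies
\begin{equation}\label{eq:quasi}
\max_{\bm u,\bm v\in[-1,1]^n}|\bm u^T\bm B\bm v|=o(n^2)
\qquad\text{and}\qquad
\|\bm B\bm 1\|_{p^\ast}=o(n^{1+1/p^\ast}).
\end{equation}
If $\bm P^{(k)}=\bm1\bm1^T$ for all $k$, we speak of \emph{noise multiplex networks}.

Complete graphs are noise in this sense.
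Moreover, \cref{eq:quasi} holds in probability if the edges of layer $k$ appear independently with probabilities $\rho_k\bm P^{(k)}_{ij}$ and $n\rho_k\to\infty$.
Indeed, Bernstein's inequality bounds the probability of $|\bm u^T\bm B\bm v|>\eps n^2$ by $2\exp(-c_\eps n^2\rho_k)$, which allows a union bound over the $4^n$ pairs of sign vectors.
It also shows that $\mathbb E|(\bm B\bm1)_i/n|^{p^\ast}\to0$ uniformly in $i$.
Our theorems therefore apply almost surely along a further subsequence of any subsequence, and the limits in \Cref{thm:limit} hold in probability.
The layers need not be independent of each other.

Finally, let $\mathcal P_p$ be the set of probability measures on $[0,\infty)$ with $p$-th moment at most one.
The limit problem is to maximise
\begin{equation*}
E(\mu)=\iint\kappa(s,t)\,d\mu(s)\,d\mu(t)
\end{equation*}
over $\mathcal P_p$.

\section{Global maximisers on noise multiplex networks}\label{sec:global}

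On noise, the node and layer coreness vectors decouple.
The proof of the following statement is given in Appendix~\ref{app:limit}.

\begin{theorem}\label{thm:limit}
The functional $E$ has a unique maximiser $\mu_{\alpha,p}$ in $\mathcal P_p$.
For noise multiplex networks and any global maximisers $(\bm x,\bm c)$ of \cref{eq:problem}, the coreness laws $\mu_{\bm x}$ converge weakly to $\mu_{\alpha,p}$, and
\begin{equation*}
\bm c_k=(1+o(1))\left(\rho_k/\|\bm\rho\|_{q^\ast}\right)^{1/(q-1)},\qquad \bm\rho=(\rho_1,\dots,\rho_L).
\end{equation*}
\end{theorem}

The limit law is thus independent of $q$, of $L$, and of the densities.
Its shape changes at the threshold \cref{eq:pc}, as we prove in Appendix~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
If $p\geq p_c(\alpha)$, then $\mu_{\alpha,p}=\delta_1$.
If $1<p<p_c(\alpha)$, then
\begin{equation}\label{eq:shells}
\mu_{\alpha,p}=\sum_{r=1}^\infty m_r\delta_{s_r}
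\qquad\text{with}\qquad m_r>0,\quad s_1>s_2>\dots>0,\quad s_r\to0 .
\end{equation}
\end{theorem}

In particular, no choice of parameters produces just two levels, or any other finite number greater than one.

\begin{remark}
By homogeneity, \Cref{thm:threshold} contains a sharp moment inequality.
The bound
$\mathbb E\big[\big((X^\alpha+Y^\alpha)/2\big)^{1/\alpha}\big]\leq(\mathbb E X^p)^{1/p}$
holds for all independent and identically distributed $X,Y\geq0$ if and only if $p\geq p_c(\alpha)$.
\end{remark}

\section{Counting the shells}\label{sec:counting}

We now determine where the shells lie.
Note that $(\alpha+1)/2<p_c(\alpha)$, since this is equivalent to $2^{1/\alpha}<1+1/\alpha$.

\begin{theorem}\label{thm:count}
Let $1<p\leq(\alpha+1)/2$.
As $s\to0$, the levels in \cref{eq:shells} satisfy
\begin{equation}\label{eq:count}
\#\{r\colon s_r\geq s\}\sim\frac{\alpha(2\alpha+1-2p)}{4\pi^2}\,\log^2\frac1s .
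\end{equation}
Equivalently,
\begin{equation*}
s_r=\exp\left(-(2\pi+o(1))\sqrt{\frac{r}{\alpha(2\alpha+1-2p)}}\,\right)\qquad\text{as }r\to\infty .
\end{equation*}
Moreover, $\mu_{\alpha,p}([0,s])/s^{p-1}$ converges to a positive constant as $s\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:count} and rests on the following picture.
A multiple of the density $s^{p-2}$ satisfies the optimality condition of the limit problem at every point, but it has infinite mass.
The shells form a Gauss-type quadrature rule for this density.
The quadrature error extends to a holomorphic function $U$ of $z=s^\alpha$ that has a double zero at each shell.
Two identities of Pohozaev type show that $U$ has size $|z|^{1+1/(2\alpha)}$ near the imaginary axis, up to a factor $|z|^{o(1)}$.
This exponent fixes the density of the zeros.

\section{Local maximisers and planted cores}\label{sec:local}

For small $p$, the iteration in \cite{BST} aims at a local maximiser.
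The next result, proved in Appendix~\ref{app:local}, shows that shells are formed by all of them.
It also allows some or all layers to contain a planted core.

\begin{theorem}\label{thm:local}
Consider networks that follow a block model and local maximisers $(\bm x,\bm c)$ of \cref{eq:problem}.
Let $\mu$ be the weak limit of $\mu_{\bm x}$ along a subsequence.
Then $\mu$ is purely atomic, has no atom at zero, and its atoms form a bounded set that can accumulate only at zero.
If $p<(\alpha+1)/2$, then $\mu$ has infinitely many atoms.
\end{theorem}

Such subsequences exist because $\mathcal P_p$ is weakly compact.
The constant $(\alpha+1)/2$ cannot be increased.
On a single complete graph, the second variation at the constant vector in a direction $\bm u\perp\bm1$ is a positive multiple of
$\big(\tfrac{\alpha-1}{2}n-(p-1)(n-1)\big)\|\bm u\|_2^2$.
Hence, this vector is a local maximiser for $p>(\alpha+1)/2$ and large $n$.

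\begin{remark}\label{rem:zero}
The proof also shows that for $p<(\alpha+1)/2$, no multiplex network with at least one edge has a local maximiser with $\bm x>0$ and $\bm c>0$.
In this range, the problem has to be posed over non-negative vectors.
\end{remark}

\section{Consequences for the choice of parameters}\label{sec:parameters}

The experiments in \cite{BST} use $\alpha=10$, for which $(\alpha+1)/2=5.5$ and $p_c\approx7.47$.
Their two settings lie on opposite sides of both thresholds.
For $p=22$, the limit law on noise is a point mass.
For $p=2$, every limit of local maximisers has infinitely many shells, and the constant in \cref{eq:count} is $170/(4\pi^2)\approx4.31$.

Widely spread or tiered coreness values at $p=2$ are therefore no evidence of a core.
On noise, the objective is in fact asymptotically indifferent to which node lies in which shell.
By \cref{eq:meanfield} below, any permutation of the entries of a global maximiser changes $f_\alpha$ only by a factor $1+o(1)$.

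The multiplex QUBO score of \cite{BST} is not misled in this way.
In each layer, it subtracts the fraction of missing edges inside an L-shape from the fraction of present edges inside it.
On noise with densities bounded away from one, \cref{eq:quasi} shows that both fractions equal the relative area of the L-shape up to $o(1)$.
The score thus tends to zero uniformly over all partitions, in agreement with the experiment in \cite{BT}.

\section{Conclusion}

We characterised the coreness values that maximise \cref{eq:objective} on noise multiplex networks.
Their limit law has one level for $p\geq p_c(\alpha)$ and infinitely many otherwise, and we found the asymptotic positions of these levels for $p\leq(\alpha+1)/2$.

We have not proved \cref{eq:count} for $(\alpha+1)/2<p<p_c(\alpha)$.
Our results concern maximisers and do not describe the trajectory of a particular iteration.
They also give no rate of convergence in $n$ and do not cover bounded average degrees, such as those of the noise layers in the experiments of \cite{BST}.
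It remains open how many shells can be resolved at a given degree.

\appendix

\section{Proof of \Cref{thm:limit}}\label{app:limit}

In all appendices we write $a=1/\alpha$, and $c,C>0$ denote constants that may change from line to line.
We first replace the network by its average.

\begin{lemma}\label{lem:average}
Let the symmetric matrices $\bm B$ satisfy \cref{eq:quasi} and $\bm B_{ij}\geq-C$.
Let $\phi$ be continuous on $[0,\infty)^2$ with $|\phi(s,t)|\leq C(1+s+t)$.
Then
\begin{equation*}
\sum_{i\in I,\,j\in I'}\bm B_{ij}\phi(\bm\xi_i,\bm\xi_j)=o(n^2)
\end{equation*}
uniformly over all index sets $I,I'$ and all $\bm\xi\geq0$ with $\|\bm\xi\|_p^p=n$.
\end{lemma}
\begin{proof}
We have $\sum_j|\bm B_{ij}|\leq(\bm B\bm1)_i+2Cn$ and hence $\sum_{i,j}|\bm B_{ij}|=O(n^2)$.
Truncating the entries of $\bm\xi$ at $M\geq1$ changes the sum by at most a constant times
\begin{equation*}
\sum_{i\colon\bm\xi_i>M}\big((\bm B\bm1)_i+2Cn\big)\bm\xi_i
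\leq\|\bm B\bm1\|_{p^\ast}n^{1/p}+2Cn^2M^{1-p}
=\big(o(1)+2CM^{1-p}\big)n^2 .
\end{equation*}
On $[0,M]^2$, the function $\phi$ is a uniform limit of polynomials, and each monomial contributes $o(n^2)$ by the first condition in \cref{eq:quasi}.
As $M$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of \Cref{thm:limit}]
The set $\mathcal P_p$ is convex and weakly compact.
Since $\kappa(s,t)\leq s+t$ and $p>1$, the functional $E$ is continuous on it by uniform integrability.
The formula $u^a=\frac{a}{\Gamma(1-a)}\int_0^\infty(1-e^{-\theta u})\theta^{-1-a}d\theta$ gives
\begin{equation*}
E(\mu)=\frac{a}{\Gamma(1-a)}\int_0^\infty\left[1-\Big(\int e^{-\theta s^\alpha}d\mu(s)\Big)^2\right]\theta^{-1-a}\,d\theta .
\end{equation*}
A measure is determined by its Laplace transform, so $E$ is strictly concave and has a unique maximiser.
By homogeneity, its $p$-th moment equals one.

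Let $F_k(\bm x)=\sum_{i,j}\bm A_{ij}^{(k)}\kappa(\bm x_i,\bm x_j)$.
\Cref{lem:average} yields
\begin{equation}\label{eq:meanfield}
F_k(\bm x)=\rho_kn^{2-1/p}\big(E(\mu_{\bm x})+o(1)\big)
\end{equation}
uniformly over feasible $\bm x$.
Therefore,
\begin{equation*}
\max_{\bm c}f_\alpha(\bm x,\bm c)=\|F(\bm x)\|_{q^\ast}=\|\bm\rho\|_{q^\ast}n^{2-1/p}\big(E(\mu_{\bm x})+o(1)\big).
\end{equation*}
By the law of large numbers, normalised independent samples from $\mu_{\alpha,p}$ give feasible vectors whose laws converge to $\mu_{\alpha,p}$.
Global maximisers thus satisfy $E(\mu_{\bm x})\to E(\mu_{\alpha,p})$, and compactness and uniqueness imply $\mu_{\bm x}\to\mu_{\alpha,p}$.
Equality in H\"older's inequality forces $\bm c_k=(F_k(\bm x)/\|F(\bm x)\|_{q^\ast})^{1/(q-1)}$, so the last claim follows from \cref{eq:meanfield}.
\end{proof}

\section{Proof of \Cref{thm:threshold}}\label{app:threshold}

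For a finite measure $\mu$ on $[0,\infty)$ and $\lambda>0$, we define the potential
\begin{equation*}
V_{\mu,\lambda}(s)=\int\big(\kappa(s,t)-t\big)\,d\mu(t)-\lambda s^p .
\end{equation*}
It is continuous on $[0,\infty)$ and vanishes at zero.

\begin{lemma}\label{lem:discrete}
The positive zeros of $V_{\mu,\lambda}'$ form a bounded set that can accumulate only at zero.
\end{lemma}
\begin{proof}
With $z=s^\alpha$, we have $\partial_1\kappa(s,t)=(z/(z+t^\alpha))^{1-a}$.
This function is holomorphic and bounded by one for $\re z>0$.
Hence, $V'_{\mu,\lambda}$ is real analytic on $(0,\infty)$ and negative for large $s$.
\end{proof}

\begin{lemma}\label{lem:EL}
A probability measure $\mu$ with unit $p$-th moment equals $\mu_{\alpha,p}$ if and only if, for some $\lambda>0$, the function $V_{\mu,\lambda}$ attains its maximum at every point of $\supp\mu$.
\end{lemma}
\begin{proof}
Let $\mu=\mu_{\alpha,p}$.
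A probability measure $\mu'$ with finite $p$-th moment $m$ satisfies $E(\mu')\leq E(\mu)m^{1/p}\leq E(\mu)(1+(m-1)/p)$.
So $\mu$ maximises $E(\mu')-2\lambda\int s^pd\mu'$ for $\lambda=E(\mu)/(2p)$.
Differentiating along $(1-\eps)\mu+\eps\delta_s$ gives $V_{\mu,\lambda}(s)\leq\int V_{\mu,\lambda}\,d\mu$ for all $s$, which is the stated condition.
Conversely, if the condition holds, concavity gives for all $\mu'\in\mathcal P_p$ that
\begin{equation*}
E(\mu')-E(\mu)\leq2\int\big(V_{\mu,\lambda}(s)+\lambda s^p\big)\,d(\mu'-\mu)(s)\leq0 .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of \Cref{thm:threshold}]
For $s,t>0$, let $\eta(s,t)=s\,\partial_1\kappa(s,t)/(\kappa(s,t)-t)$.
With $u=(s/t)^\alpha$,
\begin{equation*}
\frac1{\eta(s,t)}=1-\frac{(1+u)^{1-a}-1}{u}.
\end{equation*}
Since $(1+u)^{1-a}$ is concave, $\eta$ is a decreasing function of $s/t$. It equals $p_c$ at $s=t$.

Let $p\geq p_c$.
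The logarithmic derivative of $(\kappa(s,1)-1)/s^{p_c}$ is $(\eta(s,1)-p_c)/s$, so this ratio is largest at $s=1$.
As $(s^p-1)/p$ is non-decreasing in $p$, we obtain
\begin{equation*}
\kappa(s,1)-\kappa(1,1)\leq(2^a-1)(s^{p_c}-1)\leq\lambda(s^p-1),\qquad\lambda=(2^a-1)p_c/p .
\end{equation*}
\Cref{lem:EL} now shows that $\mu_{\alpha,p}=\delta_1$.

Let $p<p_c$ and $\mu=\mu_{\alpha,p}$, and let $V=V_{\mu,\lambda}$ be as in \Cref{lem:EL}.
An atom of mass $m$ at zero would give $V(s)\geq ms-\lambda s^p>V(0)$ for small $s>0$, which contradicts $0\in\supp\mu$.
By \Cref{lem:discrete}, $\mu$ is therefore a sum of atoms at positive points, which are bounded and can accumulate only at zero.
Suppose that there is a smallest one, $s$.
Then $V'(s)=0$, $V(s)\geq V(0)=0$, and $\eta(s,t)\geq p_c$ for $t\in\supp\mu$.
Hence,
\begin{equation*}
p\lambda s^p=\int\eta(s,t)\big(\kappa(s,t)-t\big)\,d\mu(t)\geq p_c\big(V(s)+\lambda s^p\big)\geq p_c\lambda s^p ,
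\end{equation*}
a contradiction.
This proves \cref{eq:shells}.
Since $0\in\supp\mu$, it also shows that $\max V=0$.
\end{proof}

\section{Proof of \Cref{thm:count}}\label{app:count}

We set
\begin{equation*}
b=p/\alpha,\qquad\beta=b-a,\qquad\gamma=1+a/2-b .
\end{equation*}
The assumption on $p$ reads $0<\beta\leq1-b$, and it implies $2\gamma=2-b-\beta\in[1,2)$.
Let $y_r=s_r^\alpha$ and $\sigma=\sum_rm_r\delta_{y_r}$.
In the variable $z=s^\alpha$, the potential of $\mu_{\alpha,p}$ becomes
\begin{equation*}
U(z)=\int\big((z+y)^a-y^a\big)\,d\sigma(y)-\lambda z^b ,\qquad z\in\mathbb C\setminus(-\infty,0].
\end{equation*}
This function is not identically zero because $b>a$, and Appendix~\ref{app:threshold} gives
\begin{equation}\label{eq:U}
-\lambda y^b\leq U(y)\leq0\quad(y>0),\qquad U(y_r)=U'(y_r)=0 .
\end{equation}
We have $|(1+u)^a-1|\leq C((1+|u|)^a-1)$ on the slit plane, and $(y+y')^a-y'^a\geq(2^a-1)y^a$ for $0<y'\leq y$.
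Together with $U\leq0$, these inequalities yield
\begin{equation}\label{eq:apriori}
|U(z)|\leq C|z|^b,\qquad\sigma((0,y])\leq Cy^\beta .
\end{equation}
In particular, $H(\tau)=e^{-b\tau}U(e^\tau)$ is bounded and holomorphic for $|\im\tau|<\pi$.

For $a<\re\zeta<1$, an integration by parts and the beta integral give
\begin{equation}\label{eq:mellin}
\mathcal M(\zeta):=\int_0^\infty\big((1+u)^a-1\big)u^{-\zeta-1}du=\frac{a\,\Gamma(1-\zeta)\Gamma(\zeta-a)}{\zeta\,\Gamma(1-a)} .
\end{equation}
With the measures $dw=\lambda\mathcal M(b)^{-1}y^{\beta-1}dy$ and $\nu=\sigma-w$ on $(0,\infty)$, it follows that
\begin{equation}\label{eq:nu}
U(z)=\int\big((z+y)^a-y^a\big)\,d\nu(y).
\end{equation}
We need five lemmas.
The first one gives a qualitative improvement of \cref{eq:apriori}.

\begin{lemma}\label{lem:small}
As $y\downarrow0$, we have $U(y)=o(y^b)$ and $\sigma((0,y])\sim w((0,y])$.
\end{lemma}
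\begin{proof}
Let $h(\tau)=e^{-b\tau}((1+e^\tau)^a-1)$ and $\omega=\sum_rm_ry_r^{-\beta}\delta_{\log y_r}$, so that $h*\omega=H+\lambda$ on $\R$.
The function $h$ and its derivatives decay exponentially, and its Fourier transform is $\hat h(\theta)=\mathcal M(b+i\theta)$.
By \cref{eq:apriori}, the mass of $\omega$ on unit intervals is bounded.

Gauss' product formula for the gamma function, applied to \cref{eq:mellin}, gives $\hat h=|\hat h|e^{-i\psi}$ with
\begin{equation*}
\psi(\theta)=\arctan\frac\theta b+\sum_{j=0}^\infty\left(\arctan\frac{\theta}{j+\beta}-\arctan\frac{\theta}{j+1-b}\right).
\end{equation*}
Let $\theta>0$.
Since $\beta\leq1-b<1+\beta$, the terms of the series are non-negative, and by telescoping their sum is at most $\pi/2$.
Thus $\arctan(\theta/b)\leq\psi\leq\pi-\arctan(b/\theta)$, and $\sin\psi\geq c\min\{\theta,1/\theta\}$.
As $(1+\theta^2)|\hat h|$ is bounded, symmetry gives
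\begin{equation}\label{eq:symbol}
-\theta\im\hat h(\theta)\geq c\,\theta^2|\hat h(\theta)|^2\qquad(\theta\in\R).
\end{equation}

Let $\omega_T$ be the restriction of $\omega$ to $[-T,\infty)$, which is a finite measure.
By \cref{eq:U}, $h'*\omega$ vanishes on $\supp\omega$.
Plancherel's theorem and \cref{eq:symbol} therefore give
\begin{equation*}
c\,\|h'*\omega_T\|_{L^2}^2\leq\int h'*\omega_T\,d\omega_T=-\int h'*(\omega-\omega_T)\,d\omega_T\leq C,
\end{equation*}
uniformly in $T$ by the exponential decay of $h'$.
By Fatou's lemma, $h'*\omega\in L^2(\R)$.
Being Lipschitz continuous, it tends to zero at $-\infty$.

We have $h*\omega=\lambda$ on $\supp\omega$, while $h*\omega\leq\lambda/2$ at all points sufficiently far from $\supp\omega$.
The support is unbounded below and the slope of $h*\omega$ tends to zero, so the gaps between consecutive atoms are bounded.
Hence $h*\omega\to\lambda$ at $-\infty$, which is the first claim.

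Any vague limit $\omega_\infty$ of the translates $\omega(\cdot+\tau)$, $\tau\to-\infty$, now satisfies $h*\omega_\infty=\lambda$.
Since $\hat h$ has no zeros, $\omega_\infty$ is $\lambda/\mathcal M(b)$ times Lebesgue measure.
The second claim follows from $e^{-\beta\tau}\sigma((0,e^\tau])=\int_{u\leq\tau}e^{\beta(u-\tau)}d\omega(u)$.
\end{proof}

Next, we turn integrals against $\nu$ into area integrals.
On $\HH=\{\re z>0\}$, we use the measures $dA_0=(\re z)^{-a}dA$ and $dA_1=(\re z)^{1-a}dA$, where $dA$ is area.
We call a holomorphic function $F$ on $\HH$ \emph{admissible} if $|F(z)|\leq C|z|^{-\beta}\min\{|z|,|z|^{-1}\}^\delta$ for some $\delta>0$.
By \cref{eq:apriori} and Cauchy's estimates, $|U^{(m)}(z)|\leq C|z|^{b-m}$ on $\HH$ for $m\leq2$.

\begin{lemma}\label{lem:area}
There is $c_0>0$ such that every admissible $F$ satisfies
\begin{equation}\label{eq:area0}
\int F\,d\nu=-c_0\int_\HH F\,\overline{U''}\,dA_0 .
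\end{equation}
If $zF'$ is admissible as well, then with $c_1=2c_0/(1-a)$,
\begin{equation}\label{eq:area1}
\int F\,d\nu=c_1\int_\HH F'\,\overline{U''}\,dA_1 .
\end{equation}
\end{lemma}
\begin{proof}
We use the reproducing formula of weighted Bergman spaces \cite[Section 1.1]{HKZ}, moved from the disc to $\HH$ by the Cayley map.
It states that, with a constant $c>0$ depending only on $a$,
\begin{equation*}
F(y)=c\int_\HH F(z)(y+\bar z)^{a-2}\,dA_0(z)\qquad(y>0)
\end{equation*}
for all holomorphic $F$ with $\int_\HH|F||1+z|^{a-2}dA_0<\infty$.
We integrate against $\nu$ and use $U''(z)=-a(1-a)\int(z+y)^{a-2}d\nu(y)$, which follows from \cref{eq:nu}.
Fubini's theorem applies because $\int|z+y|^{a-2}d|\nu|(y)\leq C|z|^{b-2}$ on $\HH$.
This proves \cref{eq:area0}.

For holomorphic $F_1,F_2$, integrating $\partial_z\big(F_1\overline{F_2}(\re z)^{1-a}\big)$ over half-annuli gives
\begin{equation}\label{eq:parts}
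\int_\HH F_1\overline{F_2}\,dA_0=-\frac2{1-a}\int_\HH F_1'\overline{F_2}\,dA_1 ,
\end{equation}
provided that both integrals converge absolutely and $|z|^{2-a}|F_1F_2|$ is bounded and tends to zero at $0$ and $\infty$.
The choice $F_1=F$, $F_2=U''$ gives \cref{eq:area1}.
\end{proof}

For $j\in\Z$, we measure $U$ on the half-annulus $D_j=\{z\in\HH\colon e^{-j-1}<|z|<e^{-j}\}$ by
\begin{equation*}
X_j=\int_{D_j}\frac{|U''|^2}{|z|}\,dA_1,\qquad
Y_j=\int_{D_j}\frac{|U'|^2+|U/z|^2}{|z|^2}\,dA_0,\qquad
Z_j=\int_{D_j\cap\R}\frac{|U|}{y^2}\,dw .
\end{equation*}
All three are at most $Ce^{2\gamma j}$ by \cref{eq:apriori}.
The smoothed sequence $\widetilde X_j=\sum_ie^{-3|i-j|}X_i$ is therefore finite, and so are $\widetilde Y_j$ and $\widetilde Z_j$, defined in the same way.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_{D_j}\big(|U'|+|U/z|\big)|U''|\,dA_1\leq Ce^{-2j}\sqrt{X_jY_j}.
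\end{equation}
The next lemma says that the term with the most derivatives dominates near the origin.

\begin{lemma}\label{lem:lower_order}
For every $\eps>0$ there is $C_\eps$ such that
$Y_j+Z_j+\sqrt{X_jY_j}\leq\eps\widetilde X_j+C_\eps e^{-|j|}$ for all $j\in\Z$.
\end{lemma}
\begin{proof}
We begin with an interpolation inequality of Ehrling type, valid for every holomorphic $U$ with finite $X_j$ and $Y_j$:
\begin{equation}\label{eq:ehrling}
Y_j\leq\eps X_j+C_\eps\int_{D_j\cap\R}|U|^2y^{-3-a}\,dy .
\end{equation}
By scaling, it suffices to consider $j=0$.
If \cref{eq:ehrling} fails, there are holomorphic functions $u_m$ on $D_0$ with $Y_0=1$, $X_0\leq1/\eps$, and $\int_{D_0\cap\R}|u_m|^2dy\to0$.
Write $z=\varrho e^{i\varphi}$.
Since $(\cos\varphi)^{a-1}$ is integrable, the Cauchy--Schwarz inequality gives, on each semicircle and for $v\in\{u_m,u_m'\}$,
\begin{equation*}
\sup_\varphi|v|^2\leq C\int_{-\pi/2}^{\pi/2}\big(|v|^2+|v'|^2(\cos\varphi)^{1-a}\big)\,d\varphi .
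\end{equation*}
The region $\cos\varphi<\delta$ thus contributes $O(\delta^{1-a})$ to $Y_0$, uniformly in $m$.
On the rest of $D_0$, Rellich's theorem applies to $u_m$ and $u_m'$.
A subsequence therefore converges to a holomorphic function with $Y_0=1$ that vanishes on $D_0\cap\R$.
This is impossible, so \cref{eq:ehrling} holds.

For our function $U$, the last integral in \cref{eq:ehrling} is at most $CZ_j\sup_{D_j\cap\R}|U|/y^b$.
The supremum is bounded, and it tends to zero as $j\to\infty$ by \Cref{lem:small}.
Hence $Y_j\leq\eps(X_j+Z_j)$ for all $j$ beyond some index.
For the other indices we use $Y_j\leq Ce^{2\gamma j}$ and $2\gamma\geq1$, and we obtain
\begin{equation}\label{eq:Y}
\widetilde Y_j\leq\eps\big(\widetilde X_j+\widetilde Z_j\big)+C_\eps e^{-|j|}.
\end{equation}

To bound $Z_j$, we use the localising function
\begin{equation}\label{eq:bump}
g_j(z)=\left(\frac{tz}{(z+t)^2}\right)^6,\qquad t=e^{-j}.
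\end{equation}
It is positive on $(0,\infty)$, at least $c$ on $D_j\cap\R$, and satisfies $|g_j|+|zg_j'|\leq Ce^{-6|i-j|}$ on $D_i$.
By \cref{eq:U}, $\int g_jU\,d\nu=\int g_j|U|\,dw\geq ce^{-2j}Z_j$.
Then \cref{eq:area1,eq:cs} give $Z_j\leq C\sum_ie^{-4|i-j|}\sqrt{X_iY_i}$, and so
\begin{equation}\label{eq:Z}
\widetilde Z_j\leq C\big(\widetilde X_j\widetilde Y_j\big)^{1/2}\leq C\big(\widetilde X_j+\widetilde Y_j\big).
\end{equation}
For small $\eps$, \cref{eq:Y,eq:Z} imply $\widetilde Y_j\leq C\eps\widetilde X_j+C_\eps e^{-|j|}$.
It follows that $(\widetilde X_j\widetilde Y_j)^{1/2}\leq C\sqrt\eps\,\widetilde X_j+C_\eps e^{-|j|}$.
With the first inequality in \cref{eq:Z}, this is the claim after renaming $\eps$.
\end{proof}

We now exploit that $U'$ also vanishes at the shells.

\begin{lemma}\label{lem:upper}
For every $\eps>0$, we have $X_j\leq C_\eps e^{\eps j}$ for $j\geq0$, and
\begin{equation}\label{eq:strip}
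\log|H(\tau+i\varphi)|\leq-\big(2\gamma(1-|\varphi|/\pi)-\eps\big)|\tau|+C_\eps\qquad(\tau\leq0,\ |\varphi|<\pi).
\end{equation}
Consequently,
\begin{equation}\label{eq:halfplane}
|U^{(m)}(z)|\leq C_\eps|z|^{1+a/2-m-\eps}\qquad(z\in\HH,\ |z|\leq1,\ m=0,1,2).
\end{equation}
\end{lemma}
\begin{proof}
Fix $0<\delta<b+\beta$, so that $\delta<1$.
For $t>0$, let $G(z)=(z/(z+t)^2)^{1-\delta}$.
The base has positive real part on $\HH$, because its reciprocal is $z+2t+t^2/z$.
Therefore $\re G\geq\sin(\pi\delta/2)|G|$.
We also have $|zG'|\leq|G|$.
On $D_j$, the function $|zG|$ is comparable to $\ell_j=e^{-j}G(e^{-j})$, uniformly in $t$.
These weights satisfy $\ell_i\leq e^{2|i-j|}\ell_j$ and increase to $e^{-\delta j}$ as $t\downarrow0$.

By the choice of $\delta$, the sum $\sum_j\ell_jX_j$ is finite, and $F=GU'$ and $zF'$ are admissible.
Since $F$ vanishes at every $y_r$, \cref{eq:area1} and an integration by parts give
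\begin{equation*}
c_1\int_\HH\big(G|U''|^2+G'U'\overline{U''}\big)\,dA_1=-\int GU'\,dw=\int U\Big(G'+(\beta-1)\frac Gy\Big)\,dw .
\end{equation*}
We take real parts and apply \cref{eq:cs} and \Cref{lem:lower_order}. This yields
\begin{equation*}
\sum_j\ell_jX_j\leq C_\delta\sum_j\ell_j\big(\sqrt{X_jY_j}+Z_j\big)\leq C_\delta\,\eps\sum_j\ell_jX_j+C_{\delta,\eps}
\end{equation*}
with constants independent of $t$.
For small $\eps$, the first term on the right can be absorbed.
Letting $t\downarrow0$ gives $X_j\leq C_\delta e^{\delta j}$, and \Cref{lem:lower_order} gives $Z_j\leq C_\delta e^{\delta j}$ for $j\geq0$.

Since $Z_j$ is comparable to $e^{2\gamma j}\int_{-j-1}^{-j}|H(u)|\,du$ and $\delta$ is arbitrarily small, $|H(u)|e^{-\gamma'u}$ is integrable on $\R$ for each $0<\gamma'<2\gamma$.
In the strip $0<\varphi<\pi$, the function $\log|H|$ is subharmonic and bounded above.
Up to an additive constant, it is thus at most its Poisson integral over the lower edge.
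The Poisson kernel of that edge is even, has mass $1-\varphi/\pi$, and is bounded for $\varphi\geq\varphi_0>0$.
With $\log|H(u)|\leq\gamma'u+|H(u)|e^{-\gamma'u}$, we obtain
\begin{equation*}
\log|H(\tau\pm i\varphi)|\leq\gamma'(1-\varphi/\pi)\tau+C_{\gamma',\varphi_0}\qquad(\tau\in\R,\ \varphi_0\leq\varphi<\pi).
\end{equation*}
By the Phragm\'en--Lindel\"of principle, the bound for $\varphi=\varphi_0$ extends to $|\varphi|\leq\varphi_0$.
Taking $\gamma'$ close to $2\gamma$ and $\varphi_0$ small proves \cref{eq:strip}.
As $b+\gamma=1+a/2$, Cauchy's estimates in a sector slightly wider than $\HH$ give \cref{eq:halfplane}.
\end{proof}

The last lemma shows that the exponent $1+a/2$ is attained on all scales.

\begin{lemma}\label{lem:lower}
There are $K,c>0$ such that $\max_{|j-J|\leq K}X_j\geq c$ for all large $J$.
\end{lemma}
\begin{proof}
Let $F=U'/(z+t)$ with $t>0$.
By \cref{eq:halfplane}, $F$ and $zF'$ are bounded near zero, and both are $O(|z|^{b-2})$ at infinity.
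So they are admissible, and the integrations by parts below have no boundary terms.
We insert $U''=F+zF'+tF'$ into \cref{eq:area0} and take real parts.
Since $2\re(F\overline{zF'})=\varrho\,\partial_\varrho|F|^2$ with $\varrho=|z|$, a radial integration by parts gives
\begin{equation*}
\re\int_\HH F\,\overline{zF'}\,dA_0=-\frac{2-a}2\int_\HH|F|^2dA_0 .
\end{equation*}
We treat the term $tF'$ with \cref{eq:parts}.
Finally, $\int F\,d\nu=-\int F\,dw$ by \cref{eq:U}, and we integrate this by parts using $U\leq0$.
The result is the identity
\begin{equation}\label{eq:identity}
\Psi(t):=c_1t\int_\HH|F'|^2dA_1
=\frac{ac_0}2\int_\HH\frac{|U'|^2}{|z+t|^2}\,dA_0+\int|U|\left(\frac{1-\beta}{y(y+t)}+\frac1{(y+t)^2}\right)dw .
\end{equation}
The right-hand side is positive and decreasing in $t$.
Hence $\Psi_J:=\Psi(e^{-J})\geq\Psi_0>0$ for $J\geq0$.

Put $S_J=\sum_je^{-|j-J|}X_j$ and $R_J=\sum_je^{-|j-J|}(Y_j+Z_j)$.
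The sum $S_J$ is finite by \Cref{lem:upper}.
For $t=e^{-J}$, the function $t|z|/|z+t|^2$ is comparable to $e^{-|j-J|}$ on $D_j$.
From $F'=U''/(z+t)-U'/(z+t)^2$ and the left-hand side of \cref{eq:identity}, we get
\begin{equation*}
cS_J-CR_J\leq\Psi_J\leq C(S_J+R_J).
\end{equation*}
Applying $t\,\partial_t$ to the weights on the right-hand side of \cref{eq:identity} gives functions of modulus at most $Ct/(|z||z+t|^2)$. Thus
\begin{equation*}
0\leq\Psi_{J+1}-\Psi_J\leq CR_J .
\end{equation*}
By \Cref{lem:lower_order}, $R_J\leq\eps S_J+o(1)$ as $J\to\infty$ for every $\eps>0$.
Together with $\Psi_J\geq\Psi_0$, this shows first that $S_J$ is bounded away from zero, and then that $R_J=o(S_J)$.
So $S_J$ is comparable to $\Psi_J$ for large $J$, and $\Psi_{J+1}/\Psi_J\to1$.

For large $j$ we have $X_j\leq S_j\leq C\Psi_j$, and for the other indices $X_j$ is bounded.
It follows that $X_j\leq Ce^{|j-J|/2}\Psi_J$ for all $j$ and all large $J$.
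The terms of $S_J$ with $|j-J|>K$ therefore add up to at most $Ce^{-K/2}S_J$.
For a sufficiently large $K$, the remaining terms add up to at least $S_J/2\geq c$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:count}]
The last claim of the theorem follows from \Cref{lem:small}, since $\alpha\beta=p-1$.
Let $N(T)=\#\{r\colon y_r\geq e^{-T}\}$.
With $T=\alpha\log(1/s)$, \cref{eq:count} reads $N(T)\sim\gamma T^2/(2\pi^2)$.
By monotonicity, it suffices to prove this for integer $T$.

\emph{Upper bound.}
By \Cref{lem:lower}, for each large $J$ there is $z\in\HH$ with $|\log|z|+J|\leq K+1$ and $|U''(z)|\geq c|z|^{a/2-1}$.
Cauchy's estimate gives a point at distance $|z|/J$ from $z$ where $|U|\geq cJ^{-2}|z|^{1+a/2}$.
Taking its logarithm, and the conjugate if necessary, we find $\tau_J$ with
\begin{equation*}
|\re\tau_J+J|\leq K+2,\qquad0\leq\im\tau_J\leq\pi/2+o(1),\qquad\log|H(\tau_J)|\geq-(\gamma+o(1))J .
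\end{equation*}
Comparison with \cref{eq:strip} shows that $\im\tau_J\to\pi/2$.

On the strip $|\im\tau|<\pi$, consider the subharmonic functions $v_J(\tau)=J^{-1}\log|H(\tau-J)|$ and $v(\tau)=-2\gamma(1-|\im\tau|/\pi)$.
We use the following compactness theorem \cite[Theorem 4.1.9]{hormander}.
If subharmonic functions $v_J$ on a domain are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly, then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v_\infty$.
Along it, $\limsup\sup_D(v_J-\phi)\leq\sup_D(v_\infty-\phi)$ for all compact $D$ and continuous $\phi$.

Because of the points $\tau_J+J$, the theorem applies to every subsequence of $v_J$.
Any limit satisfies $v_\infty\leq v$ by \cref{eq:strip}.
For large $J$, these points lie in a compact subset of the open upper half of the strip, so $v_\infty-v$ attains the value zero there.
As $v$ is harmonic in that half, the maximum principle and symmetry give $v_\infty=v$ off the real axis.
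Thus $v_J\to v$ in $L^1_{\rm loc}$.

Consequently, the zero counting measure of $H(\cdot-J)$, divided by $J$, converges vaguely to $\Delta v/(2\pi)$, which is $2\gamma/\pi^2$ times Lebesgue measure on $\R$.
Each $\log y_r$ is a zero of order at least two, and so
\begin{equation}\label{eq:window}
\#\{r\colon -J-1\leq\log y_r\leq-J\}\leq(\gamma/\pi^2+o(1))J .
\end{equation}
Summing over $J<T$ gives $N(T)\leq(\gamma/(2\pi^2)+o(1))T^2$.

\emph{Lower bound.}
Since $U$ might have zeros other than the shells, we need a separate argument.
As in the classical error analysis of Gauss quadrature, we test with a square that vanishes at all nodes.
By \cref{eq:window}, $\sum_ry_r<\infty$, so the Blaschke product $\Pi(z)=\prod_r\frac{z-y_r}{z+y_r}$ converges on $\HH$, and $|\Pi|\leq1$.
We apply \cref{eq:area0} to $g_J\Pi^2$, with $g_J$ from \cref{eq:bump}.
For small $\eps>0$, \cref{eq:apriori,eq:halfplane} give
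\begin{equation*}
ce^{-\beta J}\int_{-J-1}^{-J}\Pi(e^\tau)^2d\tau\leq\int g_J\Pi^2\,dw\leq c_0\int_\HH|g_J||U''|\,dA_0\leq C_\eps e^{-(1-a/2-\eps)J}.
\end{equation*}
Since $1-a/2-\beta=\gamma$, Jensen's inequality turns this into
\begin{equation*}
\sum_r\int_{-J-1}^{-J}2\log\Big|\coth\frac{\tau-\log y_r}2\Big|\,d\tau\geq(\gamma-\eps)J-C_\eps .
\end{equation*}
We sum over $0\leq J<T$.
As $\int_\R2\log|\coth(u/2)|\,du=\pi^2$, every $r$ with $y_r\geq e^{-T}$ contributes at most $\pi^2$.
The integrand decays exponentially, so by \cref{eq:window} all other $r$ together contribute $O(T)$.
Hence $\pi^2N(T)\geq(\gamma-\eps)T^2/2-O(T)$, and letting $\eps\to0$ completes the proof.
\end{proof}

\section{Proof of \Cref{thm:local}}\label{app:local}

Let $\bm W=\sum_k\bm c_k\bm A^{(k)}/\sum_k\bm c_k\rho_k$ and $\Phi(\bm\xi)=n^{-2}\sum_{i,j}\bm W_{ij}\kappa(\bm\xi_i,\bm\xi_j)$.
By the homogeneity argument in \Cref{lem:EL}, $\bm\xi=n^{1/p}\bm x$ is a local maximiser of $\Phi(\bm\xi')-2\lambda_n\|\bm\xi'\|_p^p/n$ over $\bm\xi'\geq0$, where $\lambda_n=\Phi(\bm\xi)/(2p)$.
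For $\bm\xi_i>0$, this gives
\begin{equation}\label{eq:local}
\frac1n\sum_j\bm W_{ij}\partial_1\kappa(\bm\xi_i,\bm\xi_j)=\lambda_np\,\bm\xi_i^{p-1},\qquad
\frac1n\sum_j\bm W_{ij}\partial_1^2\kappa(\bm\xi_i,\bm\xi_j)\leq\lambda_np(p-1)\bm\xi_i^{p-2}.
\end{equation}
Moreover, $\bm W_{ij}=0$ if $\bm\xi_i=\bm\xi_j=0$, since otherwise raising $\bm\xi_i$ would give a gain of first order.

We pass to a subsequence along which the weights $\bm c_k\rho_k/\sum_l\bm c_l\rho_l$ converge.
Then $\bm W=\bm P+\bm B$, where $\bm B$ is as in \Cref{lem:average} and $\bm P$ takes a fixed value $P_{uv}>0$ on each pair of blocks $u,v$.
By that lemma, $\lambda_n$ is bounded, and we may assume $\lambda_n\to\lambda\geq0$.
We may also assume that the part of $\mu_{\bm x}$ coming from block $u$ converges to a measure $\mu_u$, so that $\mu=\sum_u\mu_u$.

Let $I=\{i\colon\bm\xi_i\leq\eps\}$.
We sum the equation in \cref{eq:local} over $i\in I$ with $\bm\xi_i>0$.
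Since $\partial_1\kappa(s,t)+\partial_1\kappa(t,s)\geq1$ for $s,t>0$ and $\partial_1\kappa(s,0)=1$, we obtain
\begin{equation*}
2\lambda_np\,\eps^{p-1}\frac{|I|}n\geq\frac1{n^2}\sum_{i,j\in I}\bm W_{ij}\geq\min_{u,v}P_{uv}\frac{|I|^2}{n^2}-o(1).
\end{equation*}
Thus $\mu([0,\eps))\leq C\lambda\eps^{p-1}$ for all $\eps>0$.
It follows that $\mu(\{0\})=0$ and $\lambda>0$.

Let $V_u$ be the potential from Appendix~\ref{app:threshold} for the measure $\sum_vP_{uv}\mu_v$ and the multiplier $\lambda$.
Take a continuous $\chi\geq0$ with compact support in $(0,\infty)$.
The functions $\chi(s)\partial_1\kappa(s,t)$ and $\chi(s)\partial_1^2\kappa(s,t)$ are bounded and continuous.
We multiply \cref{eq:local} by $\chi(\bm\xi_i)/n$, sum over block $u$, and apply \Cref{lem:average}.
In the limit, $\int\chi V_u'\,d\mu_u=0$ and $\int\chi V_u''\,d\mu_u\leq0$.
Hence $V_u'=0$ and $V_u''\leq0$ on $\supp\mu_u\setminus\{0\}$, and the first claim follows from \Cref{lem:discrete}.

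Now let $p<(\alpha+1)/2$.
For $t\geq s>0$, we have
\begin{equation}\label{eq:curvature}
s\,\partial_1^2\kappa(s,t)=(\alpha-1)\frac{t^\alpha}{s^\alpha+t^\alpha}\,\partial_1\kappa(s,t)\geq\frac{\alpha-1}2\,\partial_1\kappa(s,t).
\end{equation}
Suppose that $\mu$ has only finitely many atoms.
The smallest one, $s$, belongs to some $\supp\mu_u$.
Then $V_u'(s)=0$ and \cref{eq:curvature} give
\begin{equation*}
sV_u''(s)\geq\Big(\frac{\alpha+1}2-p\Big)\lambda p\,s^{p-1}>0,
\end{equation*}
a contradiction. This proves the theorem.

For \Cref{rem:zero}, note that \cref{eq:local} holds on any network, with $\rho_k=1$, say.
If $\bm x>0$, $\bm c>0$, and there is an edge, then $\lambda_n>0$, and \cref{eq:curvature} contradicts \cref{eq:local} at a node of smallest coreness.\qed

\begin{thebibliography}{99}
\small
\bibitem{battiston} F. Battiston, J. Guillon, M. Chavez, V. Latora, F. De Vico Fallani. Multiplex core-periphery organization of the human connectome. \emph{J. R. Soc. Interface} 15 (2018), 20180514.
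\bibitem{BST} K. Bergermann, M. Stoll, F. Tudisco. A nonlinear spectral core-periphery detection method for multiplex networks. arXiv:2310.19697.
\bibitem{BT} K. Bergermann, F. Tudisco. Core-periphery detection in multilayer networks. arXiv:2412.04179.
\bibitem{borgatti} S. P. Borgatti, M. G. Everett. Models of core/periphery structures. \emph{Social Networks} 21 (2000), 375--395.
\bibitem{CFP} J. A. Carrillo, A. Figalli, F. S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. arXiv:1607.08660.
\bibitem{frank} R. L. Frank. Minimizers for a one-dimensional interaction energy. arXiv:2109.08929.
\bibitem{guimera} R. Guimer\`a, M. Sales-Pardo, L. A. N. Amaral. Modularity from fluctuations in random graphs and complex networks. \emph{Phys. Rev. E} 70 (2004), 025101.
\bibitem{HKZ} H. Hedenmalm, B. Korenblum, K. Zhu. \emph{Theory of Bergman Spaces}. Springer, 2000.
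\bibitem{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. 2nd edn, Springer, 1990.
\bibitem{kojaku} S. Kojaku, N. Masuda. Core-periphery structure requires something else in the network. arXiv:1710.07076.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11 (1964), 11--14.
\bibitem{smith} J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. \emph{Inform. Control} 18 (1971), 203--219.
\bibitem{stahl} H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.} 190 (2003), 241--306.
\bibitem{TNW} L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. arXiv:2007.11828.
\bibitem{TH} F. Tudisco, D. J. Higham. A nonlinear spectral method for core--periphery detection in networks. \emph{SIAM J. Math. Data Sci.} 1 (2019), 269--292.
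\end{thebibliography}

\end{document}
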